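\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{I_d}
\newcommand{\ii}{\mathrm i}
\newcommand{\etaVec}{\boldsymbol\eta}
\newcommand{\Jmat}{\mathbf J}

\begin{document}

\title{A Short Proof of the Conditional Fisher-Information Central Limit
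Theorem without Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider i.i.d.\ pairs, each made up of a random vector of fixed dimension $d$
and an observed state, whose averaged conditional covariance is finite and
positive definite. Ye and Yao showed that, when the conditional laws are
log-concave, the averaged conditional Fisher information of the whitened
normalized sums tends to $d$ exactly when it is finite for some number of
summands. We give a short proof of their theorem that does not need
log-concavity. The ordinary central limit theorem, applied to the scores of
blocks of summands, shows that the squared score of the sum is uniformly
integrable. Fourier inversion shows that this score is close to the Gaussian
score in probability. Together these facts give convergence in mean square.
Under the same covariance and finiteness assumptions, the limits of the
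averaged Fisher matrix, relative Fisher information and relative entropy
follow.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Fisher information measures closeness to a Gaussian law through the
logarithmic derivative of the density, and so detects much more than weak
convergence does. For i.i.d.\ real random variables $X_1,X_2,\ldots$ of
variance $\sigma^2\in(0,\infty)$, Johnson and Barron \cite{JB} proved that
\[
   I\Bigl(\frac1{\sqrt n}\sum_{i=1}^nX_i\Bigr)\longrightarrow\frac1{\sigma^2}
\]
as soon as the left side is finite for one $n$. Bobkov, Chistyakov, and G\"otze
later obtained asymptotic expansions under moment conditions \cite{BCG} and an
extension to non-extremal stable limits \cite{BCGstable}.

In the conditional version of the problem, every summand comes with side
information. Take i.i.d.\ copies $(\xi_i,\eta_i)$ of a pair $(\xi,\eta)$ with
$\xi\in\R^d$, suppose that $\Sigma=\E\Cov(\xi\mid\eta)$ is finite and positive
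definite, and set
\begin{equation}
   S_n=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\xi_i-\E[\xi_i\mid\eta_i]\bigr),
   \qquad W_n=\Sigma^{-1/2}S_n,
   \qquad \etaVec_n=(\eta_1,\ldots,\eta_n).
   \label{eq:sums}
\end{equation}
The i.i.d.\ theory cannot simply be applied state by state. Once the states
are revealed, the summands have different laws, and rare states could
contribute heavily to the averaged Fisher information.

For $d=1$, convergence of the averaged conditional entropy was proved by Ma
et al.~\cite{Ma} when the averaged conditional Fisher information is finite,
and by Ye et al.~\cite{YYYW} under a finite-entropy condition. The latter
paper also treats Fisher information after an independent Gaussian is added.
Ye and Yao \cite[Theorem~III.1]{YY} then dealt with the unsmoothed sums in
every fixed dimension. Assuming that $\xi$ has a log-concave density given
$\eta$, they proved
\begin{equation}
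   \E I(W_n\mid\etaVec_n)\longrightarrow d
   \quad\Longleftrightarrow\quad
   \E I(W_{n_0}\mid\etaVec_{n_0})<\infty\ \text{ for some }n_0.
   \label{eq:intro-criterion}
\end{equation}
Their proof starts from a conditional Lindeberg--Feller theorem, smooths along
the heat flow, and controls the dissipation of Fisher information by a Hessian
bound and Toscani's second-order convolution inequality. Both of these
estimates use log-concavity. The limit is found along a dyadic subsequence and
extended by subadditivity.

Here we prove \eqref{eq:intro-criterion} without any of those steps, and
without log-concavity. Let $R_n$ be the conditional score of $W_n$, evaluated
at $W_n$, so that $\E I(W_n\mid\etaVec_n)=\E\|R_n\|^2$. Under the finiteness
condition, the argument has two parts.
\begin{enumerate}
\item $R_n$ is a conditional expectation of a normalized sum of block scores.
Under the joint law of summands and states, the block scores are i.i.d.,
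centered and square integrable. Hence $\|R_n\|^2$ is uniformly integrable.
\item Cutting $W_n$ into $d+2$ independent pieces bounds the mean modulus of
its conditional characteristic function by $C\|t\|^{-d-2}$. Hence the
conditional density and its gradient converge, and $R_n+W_n\to0$ in
probability.
\end{enumerate}
It follows that $R_n+W_n\to0$ in $L^2$, and $\E\|W_n\|^2=d$ gives the limit.

The ingredients are classical. Closest in method is the scalar, unconditional
argument of Bobkov, Chistyakov, and G\"otze \cite[Sections~5--6]{BCGstable},
which combines a local limit theorem for the derivative of the density with a
tail bound for the Fisher integral. The projection formula for scores goes
back to Stam and Blachman \cite{Stam,Blachman}. Johnson and Barron
\cite[Lemma~4.2]{JB} already used it with Jensen's inequality to bound such
tails; see also Bobkov \cite{BobkovScores} for moments of scores of sums. The
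tail bounds of \cite{JB,BCGstable} rest on one-dimensional estimates for
densities. We replace them by the central limit theorem for the block scores,
which handles spatial tails and rare states together, in any dimension. To
avoid a conditional central limit theorem we use Hoeffding's device of two
conditionally independent copies \cite{Hoeffding}; see
\cite[Section~4.1]{DZ}.

Section~\ref{sec:preliminaries} fixes notation, and Section~\ref{sec:main}
contains the statements. The criterion and the matrix limit are proved in
Section~\ref{sec:proof}, and the relative-information limits in
Section~\ref{sec:consequences}. The appendix checks routine facts about weak
scores.

\section{Preliminaries and notation}
\label{sec:preliminaries}

The dimension $d\ge1$ does not vary with $n$. We write $\|\cdot\|$ for the
Euclidean norm, $\phi$ for the $N(0,\Id)$ density, and $\Longrightarrow$ for
convergence in distribution.

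\subsection{Information functionals}

As in \cite{YY}, put $I(X)=4\int\|\nabla\sqrt f\|^2\,dx$ if $X$ has a density
$f$ with $\sqrt f\in H^1(\R^d)$, and $I(X)=\infty$ in all other cases.
Equivalently, $I(X)<\infty$ exactly when $X$ has a density whose
distributional gradient satisfies
\begin{equation}
   \nabla f=\rho_Xf\qquad\text{for some }\rho_X\in L^2(f\,dx;\R^d),
   \label{eq:score}
\end{equation}
and then $I(X)=\E\|\rho_X(X)\|^2$; see \cite{BobkovUpper} or
Appendix~\ref{app:weak}. The function $\rho_X$ is the score, and
$\Jmat(X)=\E[\rho_X(X)\rho_X(X)^{\mathsf T}]$ is the Fisher matrix.

\subsection{Conditional information functionals}

Applied to the conditional law of $X$ given $Y$, these definitions produce the
$Y$-measurable quantities $I(X\mid Y)$ and $\Jmat(X\mid Y)$, and the
conditional score $\rho_{X\mid Y}(x\mid y)$, which we take jointly measurable.
The averaged relative Fisher information and relative entropy with respect to
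$N(0,\Sigma)$ are
\begin{align*}
   \mathcal J_\Sigma(X\mid Y)
   &=\E\bigl\|\Sigma^{1/2}\bigl(\rho_{X\mid Y}(X\mid Y)+\Sigma^{-1}X\bigr)\bigr\|^2,\\
   \mathcal D_\Sigma(X\mid Y)
   &=\E D\bigl(P_{X\mid Y}\,\big\|\,N(0,\Sigma)\bigr).
\end{align*}

\subsection{Uniform integrability}

We use the following textbook fact \cite[Theorems~3.5 and~3.6]{Billingsley}.
If $T_n$ and $T$ are square-integrable random vectors and
$T_n\Longrightarrow T$, then
\begin{equation}
   \{\|T_n\|^2\}\text{ is uniformly integrable}
   \quad\text{if and only if}\quad
   \E\|T_n\|^2\to\E\|T\|^2.
   \label{eq:ui}
\end{equation}

\section{Main results}
\label{sec:main}

\subsection{The fixed-dimensional criterion}

\begin{theorem}[Conditional Fisher-information criterion]
\label{thm:main}
Let $(\xi_i,\eta_i)$ be i.i.d.\ copies of $(\xi,\eta)\in\R^d\times\R^m$, and
suppose that $\Sigma=\E\Cov(\xi\mid\eta)$ is finite and positive definite.
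With the notation \eqref{eq:sums}, write
$\mathcal I_n=\E I(W_n\mid\etaVec_n)$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\mathcal I_n\to d$ as $n\to\infty$;
\item[(b)] $\mathcal I_{n_0}<\infty$ for some $n_0\ge1$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:proof} contains the proof.

\begin{remark}
Theorem~III.1 of \cite{YY} is the special case in which the conditional law of
$\xi$ almost surely has a log-concave density. For $d=1$ and
$\Sigma=\sigma^2$, scaling turns (a) into
$\E I(S_n\mid\etaVec_n)\to1/\sigma^2$. If in addition $\eta$ is constant, we
recover the theorem of Johnson and Barron.
\end{remark}

\begin{example}[A model without log-concavity]
Let $\eta$ be a fair bit. Let $\xi$ be uniform on $[-2,-1]\cup[1,2]$ when
$\eta=0$, and Student distributed with three degrees of freedom when $\eta=1$.
Neither law is log-concave, and $\mathcal I_1=\infty$. However, a convolution
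of three densities of bounded variation on $\R$ has finite Fisher information
\cite[Proposition~4.1]{BCG}. As $\etaVec_3$ takes only eight values,
$\mathcal I_3<\infty$. Here $\sigma^2=8/3$, so
$\E I(S_n\mid\etaVec_n)\to3/8$.
\end{example}

\subsection{Fisher-matrix and relative-information consequences}

For log-concave conditional laws, the next limits are due to Ye and Yao
\cite[Corollaries~III.2 and~III.3]{YY}.

\begin{corollary}[Fisher matrix]
\label{cor:matrix}
In the setting of Theorem~\ref{thm:main}, condition (b) implies
\[
   \bigl\|\E\Jmat(S_n\mid\etaVec_n)-\Sigma^{-1}\bigr\|_{\op}\longrightarrow0,
   \qquad
   \E I(S_n\mid\etaVec_n)\longrightarrow\tr(\Sigma^{-1}).
\]
\end{corollary}

\begin{corollary}[Relative information]
\label{cor:relative}
In the setting of Theorem~\ref{thm:main}, condition (b) implies
$\mathcal J_\Sigma(S_n\mid\etaVec_n)\to0$ and
$\mathcal D_\Sigma(S_n\mid\etaVec_n)\to0$.
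\end{corollary}

These are proved in Sections~\ref{sec:matrix} and~\ref{sec:consequences},
respectively.

\section{Proof of the fixed-dimensional criterion}
\label{sec:proof}

Write $X_i=\Sigma^{-1/2}(\xi_i-\E[\xi_i\mid\eta_i])$, so that
\[
   W_n=\frac1{\sqrt n}\sum_{i=1}^nX_i,
   \qquad \E[X_i\mid\eta_i]=0,
   \qquad \E[X_iX_i^{\mathsf T}]=\Id.
\]
Given $\etaVec_n$, the vectors $X_1,\ldots,X_n$ are independent, and the law
of $X_i$ depends only on $\eta_i$. Whenever $\mathcal I_n<\infty$, set
\[
   R_n=\rho_{W_n\mid\etaVec_n}(W_n\mid\etaVec_n),
   \qquad\text{so that}\qquad \mathcal I_n=\E\|R_n\|^2.
\]

\subsection{Classical score identities}

For $d=1$ the following facts can be found in \cite[Corollary~2.3]{BCG} and
\cite[Lemma~3.1]{JB}.

\begin{lemma}
\label{lem:score}
Let $U\in\R^d$ satisfy $I(U)<\infty$.
\begin{enumerate}
\item[(i)] $\E\rho_U(U)=0$, and $\|t\|\,|\E e^{\ii t\cdot U}|\le\sqrt{I(U)}$
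for all $t\in\R^d$.
\item[(ii)] If $W=aU+V$ with $a>0$ and $V$ independent of $U$, then
$I(W)<\infty$ and $\rho_W(W)=a^{-1}\E[\rho_U(U)\mid W]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Fourier transform of \eqref{eq:score} reads
$\E[\rho_U(U)e^{\ii t\cdot U}]=-\ii t\,\E e^{\ii t\cdot U}$. Taking $t=0$
gives the first claim in (i), and the Cauchy--Schwarz inequality gives the
second.

For (ii), note that $W$ has a density $p$, and define $r\in L^2(p\,dx;\R^d)$
by $r(W)=a^{-1}\E[\rho_U(U)\mid W]$. For $h\in C_c^\infty(\R^d)$, test
\eqref{eq:score} against $u\mapsto h(au+v)$ and integrate over the law of $V$.
This gives $\E[r(W)h(W)]=-\E\nabla h(W)$, that is, $\nabla p=rp$.
\end{proof}

\subsection{Uniform integrability of the squared scores}

\begin{proposition}
\label{prop:ui}
If $\mathcal I_{n_0}<\infty$, then $\mathcal I_n\le2\mathcal I_{n_0}$ for all
$n\ge n_0$, and $\{\|R_n\|^2\}_{n\ge n_0}$ is uniformly integrable.
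\end{proposition}

\begin{proof}
Group the indices into consecutive blocks of length $n_0$. Let $B_j$ be
$n_0^{-1/2}$ times the sum of the $X_i$ in the $j$th block, and let $Y_j$ list
the states of that block. The pairs $(B_j,Y_j)$ are i.i.d.\ copies of
$(W_{n_0},\etaVec_{n_0})$. The block scores
\[
   Q_j=\rho_{W_{n_0}\mid\etaVec_{n_0}}(B_j\mid Y_j)
\]
are therefore i.i.d., with $\E\|Q_j\|^2=\mathcal I_{n_0}$. They are centered
by Lemma~\ref{lem:score}(i).

Let $n\ge n_0$ and $k=\lfloor n/n_0\rfloor$. Given $\etaVec_n$, and for each
$j\le k$, the vector $W_n$ is $\sqrt{n_0/n}\,B_j$ plus an independent term.
By Lemma~\ref{lem:score}(ii), applied to the conditional laws, $R_n$ exists
and equals $\sqrt{n/n_0}\,\E[Q_j\mid W_n,\etaVec_n]$. Averaging over $j\le k$,
we get
\begin{equation}
   R_n=\E[T_n\mid W_n,\etaVec_n],
   \qquad
   T_n=\sqrt{\frac n{kn_0}}\cdot\frac1{\sqrt k}\sum_{j=1}^kQ_j.
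   \label{eq:projection}
\end{equation}
In particular,
$\mathcal I_n\le\E\|T_n\|^2=\frac n{kn_0}\mathcal I_{n_0}\le2\mathcal I_{n_0}$.

Since $n/(kn_0)\to1$, the ordinary central limit theorem gives
$T_n\Longrightarrow T\sim N(0,\Cov(Q_1))$, and
$\E\|T_n\|^2\to\mathcal I_{n_0}=\E\|T\|^2$. By \eqref{eq:ui}, the family
$\{\|T_n\|^2\}$ is uniformly integrable. Finally, \eqref{eq:projection} gives
$\|R_n\|^2\le\E[\|T_n\|^2\mid W_n,\etaVec_n]$, and conditional expectations of
a uniformly integrable family are uniformly integrable.
\end{proof}

\subsection{Convergence of the conditional density and its gradient}

\begin{proposition}
\label{prop:local}
Suppose that $\mathcal I_{n_0}<\infty$. For $n\ge(d+2)n_0$, the law of $W_n$
given $\etaVec_n$ almost surely has a $C^1$ density $f_n$, and
\[
   \Delta_n=\sup_{x\in\R^d}
   \bigl(|f_n(x)-\phi(x)|+\|\nabla f_n(x)-\nabla\phi(x)\|\bigr)
\]
satisfies $\E\Delta_n\to0$.
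\end{proposition}

\begin{proof}
Let $\chi_y$ be the characteristic function of $X_1$ given $\eta_1=y$, and put
\[
   \psi_n(t)=\E[e^{\ii t\cdot W_n}\mid\etaVec_n]
   =\prod_{i=1}^n\chi_{\eta_i}(t/\sqrt n),
   \qquad g(t)=e^{-\|t\|^2/2}.
\]

\emph{Pointwise convergence.}
Let $X_1'$ be a conditionally independent copy of $X_1$ given $\eta_1$. Then
$X_1-X_1'$ has characteristic function $\E|\chi_{\eta_1}|^2$. It is centered,
and its covariance is $2\Id$ because $\E[X_1\mid\eta_1]=0$. The ordinary
central limit theorem, for i.i.d.\ copies of $X_1$ and of $X_1-X_1'$, gives
\[
   \E\psi_n(t)\to g(t),
   \qquad
   \E|\psi_n(t)|^2=\bigl(\E|\chi_{\eta_1}(t/\sqrt n)|^2\bigr)^n\to g(t)^2.
\]
Expanding the square, we find
\begin{equation}
   \E|\psi_n(t)-g(t)|^2\longrightarrow0\qquad\text{for every }t\in\R^d.
   \label{eq:pointwise}
\end{equation}

\emph{Domination.}
Let $q=d+2$, $n\ge qn_0$ and $\ell=\lfloor n/q\rfloor$, so that $\ell\ge n_0$
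and $q\ell\le n\le2q\ell$. Lemma~\ref{lem:score}(i), Jensen's inequality and
Proposition~\ref{prop:ui} give
$\|s\|\,\E|\psi_\ell(s)|\le\sqrt{\mathcal I_\ell}\le\sqrt{2\mathcal I_{n_0}}$
for all $s$. Fix $t\ne0$ and write $b=\E|\chi_{\eta_1}(t/\sqrt n)|\le1$. As
the states are independent,
\begin{equation}
   \E|\psi_n(t)|=b^n\le(b^\ell)^q
   =\Bigl(\E\bigl|\psi_\ell\bigl(t\sqrt{\ell/n}\bigr)\bigr|\Bigr)^q
   \le\frac{C}{\|t\|^{d+2}},
   \qquad C=(4q\mathcal I_{n_0})^{q/2}.
   \label{eq:decay}
\end{equation}

\emph{Inversion.}
The function $(1+\|t\|)\min\{1,C\|t\|^{-d-2}\}$ is integrable on $\R^d$. Hence
$(1+\|t\|)|\psi_n(t)|$ is almost surely integrable, and Fourier inversion
yields a $C^1$ density $f_n$ with
\[
   \E\Delta_n\le\frac1{(2\pi)^d}\int_{\R^d}(1+\|t\|)\,\E|\psi_n(t)-g(t)|\,dt.
\]
The right side tends to zero by \eqref{eq:pointwise}, \eqref{eq:decay} and
dominated convergence.
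\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Necessity.} A sequence that tends to $d$ is eventually finite, so (a)
implies (b).

\emph{Sufficiency.} Assume (b). Fix $r>0$, and let $v_r$ be the volume of the
ball of radius $r$. By \eqref{eq:score} and the identity
$\nabla\phi(x)+x\phi(x)=0$, for $n\ge(d+2)n_0$ we have
\[
   \E\bigl[\|R_n+W_n\|\mathbf1_{\{\|W_n\|\le r\}}\bigr]
   =\E\int_{\|x\|\le r}\|\nabla f_n(x)+xf_n(x)\|\,dx
   \le(1+r)v_r\,\E\Delta_n.
\]
Since $\E\|W_n\|^2=d$, Markov's inequality gives, for every $\varepsilon>0$,
\[
   \P(\|R_n+W_n\|>\varepsilon)
   \le\frac d{r^2}+\frac{(1+r)v_r}{\varepsilon}\,\E\Delta_n.
\]
Let $n\to\infty$, using Proposition~\ref{prop:local}, and then $r\to\infty$.
This shows that $R_n+W_n\to0$ in probability.

The family $\{\|R_n\|^2\}_{n\ge n_0}$ is uniformly integrable by
Proposition~\ref{prop:ui}. So is $\{\|W_n\|^2\}$, by \eqref{eq:ui} and
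$W_n\Longrightarrow N(0,\Id)$. Thus $\|R_n+W_n\|^2$ is uniformly integrable
and tends to zero in probability, whence
\begin{equation}
   \delta_n:=\bigl(\E\|R_n+W_n\|^2\bigr)^{1/2}\longrightarrow0.
   \label{eq:L2}
\end{equation}
By the triangle inequality in $L^2$,
$|\sqrt{\mathcal I_n}-\sqrt d|\le\delta_n$, and (a) follows.
\end{proof}

\subsection{Fisher matrix convergence}
\label{sec:matrix}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
We have $\E[W_nW_n^{\mathsf T}]=\Id$ and
\[
   R_nR_n^{\mathsf T}-W_nW_n^{\mathsf T}
   =(R_n+W_n)R_n^{\mathsf T}-W_n(R_n+W_n)^{\mathsf T}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:L2} therefore give
\[
   \bigl\|\E[R_nR_n^{\mathsf T}]-\Id\bigr\|_{\op}
   \le\delta_n\bigl(\sqrt{\mathcal I_n}+\sqrt d\bigr)\longrightarrow0.
\]
The conditional score of $S_n=\Sigma^{1/2}W_n$, evaluated at $S_n$, is
$\Sigma^{-1/2}R_n$. Hence
$\E\Jmat(S_n\mid\etaVec_n)=\Sigma^{-1/2}\E[R_nR_n^{\mathsf T}]\Sigma^{-1/2}$
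tends to $\Sigma^{-1}$, and its trace tends to $\tr(\Sigma^{-1})$.
\end{proof}

\section{Information-theoretic consequences}
\label{sec:consequences}

The mean-square limit \eqref{eq:L2} is itself a statement about relative
Fisher information. The passage from there to relative entropy is the same as
in \cite{YY}.

\begin{proof}[Proof of Corollary~\ref{cor:relative}]
Substituting the score $\Sigma^{-1/2}R_n$ into the definition gives
$\mathcal J_\Sigma(S_n\mid\etaVec_n)=\delta_n^2\to0$. Gross's logarithmic
Sobolev inequality \cite{Gross} states that
$D(P_W\|N(0,\Id))\le\frac12\E\|\rho_W(W)+W\|^2$ whenever $I(W)<\infty$. Apply
it to the law of $W_n$ given $\etaVec_n$ and average. Relative entropy is
invariant under $x\mapsto\Sigma^{1/2}x$, so
$0\le\mathcal D_\Sigma(S_n\mid\etaVec_n)\le\delta_n^2/2\to0$.
\end{proof}

\appendices

\section{Weak Fisher information and the score}
\label{app:weak}

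We verify the standard characterization \eqref{eq:score}. If
$u=\sqrt f\in H^1(\R^d)$, the product rule gives $\nabla f=2u\nabla u=\rho f$,
where $\rho=2\nabla u/u$ on $\{u>0\}$ and $\rho=0$ elsewhere. This $\rho$ lies
in $L^2(f\,dx;\R^d)$.

Conversely, suppose that $\nabla f=\rho f$ with $\rho\in L^2(f\,dx;\R^d)$.
Then $f\in W^{1,1}(\R^d)$, and the chain rule and dominated convergence give
\[
   \nabla\sqrt{f+\varepsilon}=\frac{\rho f}{2\sqrt{f+\varepsilon}}
   \longrightarrow\frac12\rho\sqrt f
   \qquad\text{in }L^2(dx)\text{ as }\varepsilon\downarrow0.
\]
Since $\sqrt{f+\varepsilon}\to\sqrt f$ uniformly, we get
$\nabla\sqrt f=\frac12\rho\sqrt f$. Thus $\sqrt f\in H^1(\R^d)$ and
$4\int\|\nabla\sqrt f\|^2=\int\|\rho\|^2f$.

Finally, let $f(x\mid y)$ be a jointly measurable conditional density. Its
Fisher information is measurable in $y$, because the Dirichlet integral is
lower semicontinuous on $L^2(\R^d)$. For every $y$ at which it is finite,
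\[
   \nabla f(x\mid y)=\lim_{k\to\infty}\int f(z\mid y)\nabla\theta_k(x-z)\,dz
   \qquad\text{for almost every }x,
\]
where $\theta_k$ are standard mollifiers. The integrals are jointly measurable
in $(x,y)$, so the gradient and the score have jointly measurable versions.

\end{document}
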